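# Accelerated Robust Gradient Descent: Optimal Iteration Complexity and Estimation in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prasad, Suggala, Balakrishnan and Ravikumar showed that projected gradient descent on a $\tau_\ell$-strongly convex, $\tau_u$-smooth risk tolerates gradient errors of size $\alpha\|\theta-\theta^*\|+\beta$ for every $\alpha<\tau_\ell$. We determine the complexity of this problem up to universal constants. Reducing the error by a constant factor takes on the order of $\sqrt{\tau_\ell\tau_u}/(\tau_\ell-\alpha)$ gradient estimates, and the best limiting error is exactly $\beta/(\tau_\ell-\alpha)$. The lower bound holds for all randomized algorithms. The upper bound holds under a weaker hypothesis, which lets the gradient error grow with the square root of the excess risk, and it extends to much larger centered fluctuations. For linear regression in dimension $p$ with condition number $\kappa$ and an $\epsilon\lesssim1/\kappa$ fraction of adversarial outliers, we obtain prediction error $O(\sqrt{\kappa\epsilon})$ from $\widetilde O(p/\epsilon)$ samples under moment assumptions alone. The previous bounds were $\widetilde O(p/\epsilon^4)$ for Gaussian covariates and quadratic in $p$ otherwise. When the gradients have four moments and $\kappa\le p^2$, the running time is nearly linear in the input size, with no polynomial overhead in $\kappa$ or $1/\epsilon$.

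## 1 Introduction

Many statistical parameters are defined as minimizers of a population risk,
$$\theta^*=\operatorname*{argmin}_{\theta\in\Theta}\mathcal R(\theta),\qquad \mathcal R(\theta)=\mathbb E_{z\sim P}[\mathcal L(\theta;z)].$$
A few outliers can ruin the minimizer of the empirical risk. Prasad et al. [1] proposed instead to run projected gradient descent on $\mathcal R$, with each gradient supplied by a robust mean estimator. Their main theorem concerns estimates $g$ satisfying
$$\|g(\theta)-\nabla\mathcal R(\theta)\|\le\alpha\|\theta-\theta^*\|+\beta. \tag{1}$$
In the form given by its proof, it states that for $\alpha<\tau_\ell$,
$$\|\theta_T-\theta^*\|\le\Big(1-\frac{2(\tau_\ell-\alpha)}{\tau_\ell+\tau_u}\Big)^T\|\theta_0-\theta^*\|+\frac{\beta}{\tau_\ell-\alpha}. \tag{2}$$

This guarantee deteriorates in three ways when $\kappa=\tau_u/\tau_\ell$ is large. The number of iterations is proportional to $\kappa$. For linear regression, verifying (1) with $\alpha<\tau_\ell$ restricts the contamination level to $\epsilon\lesssim1/\kappa^2$. Finally, (1) treats sampling noise as adversarial, so every iteration needs a large batch. We address all three.

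1. **Stability with acceleration.** We replace $\tau_u/(\tau_\ell-\alpha)$ in the iteration count by $\sqrt{\tau_\ell\tau_u}/(\tau_\ell-\alpha)$, for every $\alpha<\tau_\ell$ and with the same limiting error (Theorem 1). The gradient error may exceed the bound (1) by a factor of up to $\sqrt\kappa$ in directions of high curvature. The rate also survives centered fluctuations about $\kappa^{1/4}$ times larger than the admissible bias.

2. **A matching lower bound.** No randomized algorithm improves this rate by more than a constant factor, or improves the limiting error at all (Theorem 2). This holds even for quadratic risks under the original condition (1).

3. **Statistical guarantees.** We obtain a mini-batch estimator for general risks under adversarial contamination (Theorem 3). For linear regression it combines the smallest sample size, the smallest error and the largest contamination level among the earlier fast algorithms listed in Section 5.1 (Corollary 1).

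### 1.1 Related Work

The closest work is that of Jambulapati, Li, Schramm and Tian [2]. They first accelerated robust gradient descent, using $\widetilde O(\sqrt\kappa)$ estimates per halving of the error when $\alpha$ is a sufficiently small multiple of $\tau_\ell$. For regression their accelerated method needs $\epsilon\kappa^2\lesssim1$, as does the earlier method of Cherapanamjeri et al. [3].

A second algorithm in [2] is based on Sever [4] and on an identifiability argument of Bakshi and Prasad [5]. It measures progress in the prediction norm and reaches $\epsilon\kappa\lesssim1$, but uses a number of samples quadratic in $p$. The authors asked whether the larger sample size is necessary. Adil, Błasiok, Chen and Sridharan [6] recently reduced it to $\widetilde O(p/\epsilon^4)$ for Gaussian covariates. Corollary 1 shows that, up to logarithms, no increase is needed and neither is Gaussianity. The idea of working in the prediction norm comes from [2, 5]. Here it is built into the definition of a gradient estimator.

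Our iteration is a standard form of Nesterov's method [7, 8], and the contribution is its analysis. Ilandarideva et al. [9] study acceleration under unbiased noise whose variance scales with the excess risk. Gürbüzbalaban [10] studies the worst-case $\ell_2$ gain of momentum methods. For errors proportional to $\|\nabla\mathcal R(\theta)\|$, Vasin and Gasnikov [11] use nonsymmetric perturbations of a quadratic to show that linear-span methods cannot retain the $\sqrt\kappa$ rate. Our lower bound also uses a nonsymmetric perturbation. It combines this with the classical chain construction [7] and the random rotation technique of [12].

Our gradient estimator uses the covariance filter of [2], the stability theorem of Diakonikolas, Kane and Pensia [13], and the device of rounding queries to a grid, which we take from Gao, Lowy, Zhou and Wright [14].

### 1.2 Outline

Section 2 fixes the setting and Section 3 describes the algorithms. Section 4 states the main theorem and the lower bound. Section 5 derives the statistical consequences, and Section 6 lists open problems. The longer proofs are in the appendices.

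## 2 Background and Problem Setup

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ are positive universal constants that may change from line to line.

### 2.1 Risk Minimization

The set $\Theta\subseteq\mathbb R^p$ is closed and convex, with projection $\mathcal P_\Theta$. The risk is differentiable on $\mathbb R^p$. Writing $\tau(\theta,\theta')=\mathcal R(\theta)-\mathcal R(\theta')-\langle\nabla\mathcal R(\theta'),\theta-\theta'\rangle$, we assume
$$0\le\tau(\theta,\theta')\le\frac{\tau_u}2\|\theta-\theta'\|^2\ \text{ on }\mathbb R^p,\qquad \tau(\theta,\theta')\ge\frac{\tau_\ell}2\|\theta-\theta'\|^2\ \text{ on }\Theta, \tag{3}$$
where $0<\tau_\ell\le\tau_u$. The proof of (2) in [1] also uses convexity and smoothness on all of $\mathbb R^p$. We measure error by
$$D(\theta)=\sqrt{2\,\tau(\theta,\theta^*)/\tau_\ell}.$$
On $\Theta$ we have $\|\theta-\theta^*\|\le D(\theta)\le\sqrt\kappa\,\|\theta-\theta^*\|$. If $\nabla\mathcal R(\theta^*)=0$, then $\tau_\ell D(\theta)^2/2$ is the excess risk.

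### 2.2 Contamination Model

An *$\epsilon$-corrupted sample* is produced as follows. First $z_1,\dots,z_n$ are drawn independently from $P$. An adversary then inspects them and replaces at most $\epsilon n$ by arbitrary points. The adversary does not see the estimator's internal randomness. Up to a constant factor in $\epsilon$ and an exponentially small failure probability, this model includes Huber's.

## 3 Accelerated Robust Gradient Descent via Gradient Estimation

**Definition 1.** A *gradient estimator* is a function $g(\theta;\mathcal D_n,\delta)$ of a sample $\mathcal D_n$ such that, for each fixed $\theta\in\Theta$, with probability at least $1-\delta$,
$$\|g(\theta;\mathcal D_n,\delta)-\nabla\mathcal R(\theta)\|\le\alpha(n,\delta)\,D(\theta)+\beta(n,\delta).$$

Every gradient estimator in the sense of [1] satisfies this definition with the same $\alpha$ and $\beta$.

> **Algorithm 1 (Accelerated Robust Gradient Descent).** Set $a=1/(2\sqrt\kappa)$ and $u_0=\theta_0\in\Theta$. For $t=0,\dots,T-1$:
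>
> 1. Set $q_t=(1-a)\theta_t+au_t$ and obtain an estimate $g_t$ of $\nabla\mathcal R(q_t)$.
> 2. Set $u_{t+1}=\mathcal P_\Theta\Big(\dfrac{u_t+a(q_t-g_t/\tau_\ell)}{1+a}\Big)$.
> 3. Set $\theta_{t+1}=(1-a)\theta_t+au_{t+1}$.

All queries lie in $\Theta$, and the algorithm does not need to know $\alpha$ or $\beta$.

### 3.1 Gradient Estimation under Contamination

Given an accuracy $\xi>0$, define $\pi(q)$ by rounding $q$ to the grid $\frac{\xi}{\kappa\sqrt p}\mathbb Z^p$ and projecting onto $\Theta$. For $q\in\Theta$ we have $\|\pi(q)-q\|\le\xi/\kappa$.

> **Algorithm 2 (Mini-Batch Gradient Estimator).** Given a query $q$ and a batch size $m$:
>
> 1. Draw $m$ points uniformly, with replacement, from the corrupted sample.
> 2. Evaluate their loss gradients at $\pi(q)$.
> 3. Return the filtered mean of these gradients given by Lemma 5, with $\epsilon'=2C_1\epsilon$, where $C_1$ is the universal constant of Lemma 4.

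All iterations draw from the same data set, so there is no sample splitting.

## 4 Stability of Accelerated Gradient Descent

For $0\le\alpha<\tau_\ell$ and $\beta\ge0$, define
$$T_0=\frac{\sqrt{\tau_\ell\tau_u}}{\tau_\ell-\alpha},\qquad b=\frac{\beta}{\tau_\ell-\alpha}.$$

### 4.1 Upper Bound

**Theorem 1.** *Assume (3), run Algorithm 1, and let $D_0=D(\theta_0)$.*

*(a) Suppose that $\|g_t-\nabla\mathcal R(q_t)\|\le\alpha D(q_t)+\beta$ for all $t<T$. Then*
$$D(\theta_T)\le3e^{-T/(14T_0)}D_0+5b.$$
*If $T\ge8T_0$ is even, the average $\bar\theta$ of $q_{T/2},\dots,q_{T-1}$ satisfies*
$$D(\bar\theta)\le e^{-T/(28T_0)}D_0+\Big(1+\frac{12T_0}{T}\Big)b.$$

*(b) Let $\delta\in(0,1)$, and let $(\mathcal F_t)$ be a filtration such that $g_t$ and a random vector $\zeta_t$ are $\mathcal F_{t+1}$-measurable. Suppose that, almost surely,*
$$\mathbb E[\zeta_t\mid\mathcal F_t]=0,\qquad\|\zeta_t\|\le\omega\,\tau_\ell\big(D(q_t)+b\big),\qquad\text{where }\ \omega^2=\frac{(1-\alpha/\tau_\ell)\sqrt\kappa}{300\log(eT/\delta)}.$$
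*Then the following implication holds with probability at least $1-\delta$. If $\|g_t-\nabla\mathcal R(q_t)-\zeta_t\|\le\alpha D(q_t)+\beta$ for all $t<T$, then*
$$D(\theta_T)\le5e^{-T/(28T_0)}D_0+20b.$$

To recover the setting of [1], apply a gradient estimator to a fresh batch of $\lfloor n/T\rfloor$ points at each step, with failure probability $\delta/T$. By a union bound, part (a) then applies with probability at least $1-\delta$, with $\alpha$ and $\beta$ evaluated at $(\lfloor n/T\rfloor,\delta/T)$.

Compared with (2), the hypothesis is weaker, the error is measured in a stronger metric, and the rate is faster by a factor of order $\sqrt\kappa$. There are two small costs. Starting from $D_0$ in place of $\|\theta_0-\theta^*\|$ adds $O(T_0\log\kappa)$ iterations. Also, the coefficient of $b$ approaches $1$ only at the rate $T_0/T$.

### 4.2 Lower Bound

**Theorem 2.** *Let $0<\alpha<\tau_\ell\le\tau_u$ with $T_0>4$. Let $\beta\ge0$ and $D_0>0$, and let $T,M\ge1$ be integers. For all sufficiently large $p$ the following holds.*

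*For every randomized algorithm that makes $T$ rounds of at most $M$ gradient queries each, there are a quadratic risk on $\Theta=\mathbb R^p$ satisfying (3) and $D(0)\le D_0$, and a deterministic map $g$ satisfying (1) at every $\theta$, such that with probability at least $1/2$ the output obeys*
$$\|\widehat\theta-\theta^*\|\ge\max\Big\{\frac13\Big(1-\frac4{T_0}\Big)^TD_0,\ \min\{b,D_0\}\Big\}.$$
*If $\alpha\ge\tau_\ell$, the same holds with $D_0$ on the right-hand side.*

Suppose that $\alpha>0$, $T_0\ge8$ and $10b\le\xi\le D_0/9$. The two theorems show that, in high dimension, the number of rounds needed to reach error $\xi$ is of exact order
$$\frac{\sqrt{\tau_\ell\tau_u}}{\tau_\ell-\alpha}\,\log\frac{D_0}{\xi}.$$
This holds both under (1) and under the error bound of Definition 1. In particular, gradient errors do more harm than lowering the curvature from $\tau_\ell$ to $\tau_\ell-\alpha$, which would give the smaller factor $\sqrt{\tau_u/(\tau_\ell-\alpha)}$.

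## 5 Consequences for Estimation under Contamination

Assume that $\mathbb E\nabla\mathcal L(\theta;z)=\nabla\mathcal R(\theta)$. Assume also that, for some $k\ge2$, all $\theta\in\Theta$ and all unit vectors $v$,
$$\big(\mathbb E|\langle v,\nabla\mathcal L(\theta;z)\rangle|^k\big)^{1/k}\le s(\theta):=\sigma+\sqrt{\Lambda\tau_\ell}\,D(\theta). \tag{4}$$
The individual losses need not be convex or smooth. Let $\Theta$ have diameter at most $R$, fix $\xi\in(0,R]$ and $\delta\in(0,1)$, and put
$$L=\log\frac{ep\kappa R}{\xi\epsilon\delta},\qquad T=\Big\lceil56\sqrt\kappa\log\frac{e\sqrt\kappa R}{\xi}\Big\rceil,\qquad m=\Big\lceil C_0L\Big(\frac{pL}{\epsilon\sqrt\kappa}+\frac p{\epsilon^{2/k}}+\frac1\epsilon\Big)\Big\rceil. \tag{5}$$
Here $C_0$ is a large universal constant. In our bounds, $\widetilde O$ hides powers of $L$.

**Theorem 3 (Robust Risk Minimization).** *Assume (3) and (4). Suppose that*
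$$0<\epsilon\le c,\qquad \epsilon\Lambda\le c\,\tau_\ell,\qquad n\ge\frac C\epsilon\Big(p\log\frac{ep\kappa R}\xi+\log\frac1\delta\Big).$$
*Run Algorithm 1 on an $\epsilon$-corrupted sample, with Algorithm 2 as the estimator and the parameters (5). With probability at least $1-\delta$,*
$$D(\theta_T)\le C\Big(\frac{\sigma\sqrt\epsilon}{\tau_\ell}+\xi\Big).$$
*The method uses $2T$ projections, $Tm$ gradient evaluations and $\widetilde O(Tmp)$ further arithmetic operations. Always $Tm=\widetilde O(p\sqrt\kappa/\epsilon)$. If $k\ge4$ and $\epsilon\kappa\le1$, then $Tm=\widetilde O((p+\sqrt\kappa)/\epsilon)$.*

The method does not use $\sigma$ or $\Lambda$. In the last case, if $\kappa\le p^2$, the whole run evaluates only as many gradients as polylogarithmically many passes over the data.

### 5.1 Linear Regression

Let $y=\langle x,\theta^*\rangle+w$, where $w$ has mean zero and is independent of $x$. Let $\Sigma=\mathbb E[xx^\top]$ satisfy $\tau_\ell I\preceq\Sigma\preceq\tau_uI$, and write $\|v\|_\Sigma^2=v^\top\Sigma v$. We use the squared loss and take $\Theta$ to be a ball of diameter $R$ that contains $\theta^*$.

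**Corollary 1 (Robust Linear Regression).** *Let $k\in\{2,4\}$. Suppose that $\|w\|_{L_k}\le\sigma_w$ and that $\|\langle x,v\rangle\|_{L_{2k}}\le K\|v\|_\Sigma$ for all $v$. If $\epsilon\le c/(K^4\kappa)$ and $n$ is as in Theorem 3, then with probability at least $1-\delta$,*
$$\|\theta_T-\theta^*\|_\Sigma\le C\big(K\sigma_w\sqrt{\kappa\epsilon}+\sqrt{\tau_\ell}\,\xi\big).$$
*The running time is $\widetilde O(np\sqrt\kappa)$ for $k=2$ and $\widetilde O(n(p+\sqrt\kappa))$ for $k=4$.*

*Proof.* Put $\Delta=\theta-\theta^*$. Then $\nabla\mathcal L=x\langle x,\Delta\rangle-xw$ and $\sqrt{\tau_\ell}D(\theta)=\|\Delta\|_\Sigma$. For a unit vector $v$, Cauchy–Schwarz and independence give
$$\|\langle v,\nabla\mathcal L\rangle\|_{L_k}\le K^2\sqrt{\tau_u}\,\|\Delta\|_\Sigma+K\sqrt{\tau_u}\,\sigma_w.$$
Thus (4) holds with $\Lambda=K^4\tau_u$ and $\sigma=K\sqrt{\tau_u}\sigma_w$. Since $K\ge1$, Theorem 3 applies and $\epsilon\kappa\le1$. ∎

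The table compares fast algorithms for constant $K$ and $\sigma_w=1$, with $\xi$ chosen to make the second error term negligible. Logarithms are omitted. The earlier rates are as reported in [6, Table 1].

| Method | Covariates | Condition | Error | Samples $n$ | Time |
|---|---|---|---|---|---|
| [3] | 4 moments | $\epsilon\kappa^2\lesssim1$ | $\kappa\sqrt\epsilon$ | $p/\epsilon$ | $np\kappa/\epsilon^6$ |
| [2] | 4 moments | $\epsilon\kappa^2\lesssim1$ | $\kappa\sqrt\epsilon$ | $p/\epsilon$ | $np\sqrt\kappa$ |
| [2] | 4 moments | $\epsilon\kappa\lesssim1$ | $\sqrt{\kappa\epsilon}$ | $p^2/\epsilon^3+p/\epsilon^4$ | $np\sqrt\kappa/\epsilon$ |
| [6] | Gaussian | $\epsilon\kappa\lesssim1$ | $\sqrt{\kappa\epsilon}$ | $p/\epsilon^4$ | $np\sqrt\kappa/\epsilon$ |
| Corollary 1, $k=2$ | 4 moments | $\epsilon\kappa\lesssim1$ | $\sqrt{\kappa\epsilon}$ | $p/\epsilon$ | $np\sqrt\kappa$ |
| Corollary 1, $k=4$ | 8 moments | $\epsilon\kappa\lesssim1$ | $\sqrt{\kappa\epsilon}$ | $p/\epsilon$ | $n(p+\sqrt\kappa)$ |

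The case $k=4$ contains the model of [6], and matches the moment assumptions made in [1] for contaminated regression.

### 5.2 Discussion and Limitations

For $k=2$, the condition $\epsilon\Lambda\lesssim\tau_\ell$ in Theorem 3 is necessary. Let $p=1$, $\Lambda\ge\tau_\ell$ and $\mathcal L(\theta;(h,y))=h(\theta-y)^2/2$. Let $(h,y)$ equal $(\Lambda,\theta^*)$ with probability $\tau_\ell/\Lambda$, and $(0,0)$ otherwise. Then (4) holds with $\sigma=0$. If $\epsilon\Lambda\ge2\tau_\ell$, Markov's inequality shows that with probability at least $1/2$ the adversary can turn every observation into $(0,0)$, whatever $\theta^*$ is.

For regression, [6] gives statistical-query and low-degree evidence that efficient algorithms with nearly linear sample size cannot improve the error $\sqrt{\kappa\epsilon}$ or the condition $\epsilon\kappa\lesssim1$. We do not claim that $p/\epsilon$ is the optimal sample size for this error. Our sample size also contains the factor $\log(R/\xi)$, whereas that of [6] does not depend on an initial radius.

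## 6 Discussion

Measuring gradient error against the excess risk costs nothing in iteration complexity, and it improves the statistical guarantees by polynomial factors in $\kappa$. Two questions remain. Theorems 1 and 2 leave a constant factor in the exponent undetermined. We also do not know whether a running time nearly linear in the input size, with no factor $\sqrt\kappa$, is possible for general risks when the gradients have only two moments.

## Appendix A. Proof of Theorem 1

After dividing the risk and the gradient estimates by $\tau_\ell$ and translating, we may assume $\tau_\ell=1$ and $\theta^*=0$. Put $r=1-\alpha$. Then
$$\beta=rb,\qquad ar=\frac1{2T_0},\qquad\kappa a^2=\frac14,\qquad a\le\frac12,\qquad T_0\ge1.$$
The function $F=D^2/2$ is nonnegative, convex and $\kappa$-smooth on $\mathbb R^p$, and $\nabla F=\nabla\mathcal R-\nabla\mathcal R(0)$.

**Lemma 1.** *$D$ is $\sqrt\kappa$-Lipschitz.*

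*Proof.* Smoothness gives $0\le F(\theta-\nabla F(\theta)/\kappa)\le F(\theta)-\|\nabla F(\theta)\|^2/(2\kappa)$. Hence $\|\nabla F(\theta)\|\le\sqrt\kappa D(\theta)$. Using smoothness again, $D(\theta+v)^2\le(D(\theta)+\sqrt\kappa\|v\|)^2$. ∎

The gradient error depends on $D(q_t)$, so we give the query point a small weight in the usual potential. Define
$$V_t=(1-a)^2D(\theta_t)^2+aD(q_t)^2+\|u_t\|^2,$$
where $q_T$ is defined by the same formula as the other $q_t$. In a single step we drop the index $t$ and mark $t+1$ by a superscript $+$. Write
$$\varepsilon=g-\nabla\mathcal R(q),\qquad d=u^+-u,\qquad h=u^+-q,$$
$$S=D(q)^2+\|u^+\|^2,\qquad W=\tfrac12\|d\|^2+\tfrac a2\|h\|^2.$$

**Lemma 2.** *For any vector $g$,*
$$V^+\le V-aS-W-\tfrac3{16}\|d\|^2-2a\langle\varepsilon,u^+\rangle, \tag{6}$$
$$aV^+\le\tfrac32(aS+W). \tag{7}$$

*Proof.* Let $\Gamma(v)=D(q)^2+2\langle\nabla F(q),v-q\rangle$ be the tangent of $D^2$ at $q$. By (3),
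$$\Gamma(v)\le D(v)^2\le\Gamma(v)+\kappa\|v-q\|^2,\qquad\Gamma(0)\le-\|q\|^2.$$
Optimality of $0$ over $\Theta$ gives $\langle\nabla\mathcal R(0),u^+\rangle\ge0$. Therefore
$$\Gamma(u^+)=\Gamma(0)+2\langle\nabla F(q),u^+\rangle\le-\|q\|^2+2\langle g-\varepsilon,u^+\rangle.$$
The variational inequality for the projection, tested at $0\in\Theta$, reads $\langle d+ah+ag,u^+\rangle\le0$. We also have
$$2\langle d,u^+\rangle=\|u^+\|^2-\|u\|^2+\|d\|^2,\qquad2\langle h,u^+\rangle=\|u^+\|^2-\|q\|^2+\|h\|^2.$$
Combining these facts yields
$$a\Gamma(u^+)\le\|u\|^2-(1+a)\|u^+\|^2-\|d\|^2-a\|h\|^2-2a\langle\varepsilon,u^+\rangle. \tag{8}$$

Both new points are convex combinations of $\theta$ and $u^+$:
$$\theta^+=(1-a)\theta+au^+=q+ad,$$
$$q^+=(1-a)^2\theta+a(2-a)u^+=q+a(1-a)d+ah.$$
Since $\Gamma$ is affine and $\kappa a^2=1/4$,
$$D(\theta^+)^2\le(1-a)D(\theta)^2+a\Gamma(u^+)+\tfrac14\|d\|^2,$$
$$D(q^+)^2\le(1-a)^2D(\theta)^2+a(2-a)\Gamma(u^+)+\tfrac12\|d\|^2+\tfrac12\|h\|^2.$$
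Multiply the first inequality by $(1-a)^2$ and the second by $a$, and add. Using $(1-a)^2+a(2-a)=1$, we get
$$(1-a)^2D(\theta^+)^2+aD(q^+)^2\le(1-a)^2D(\theta)^2+a\Gamma(u^+)+\tfrac{1+a^2}4\|d\|^2+\tfrac a2\|h\|^2.$$
Substituting (8) and $(1+a^2)/4\le5/16$ proves (6).

For (7), Lemma 1 gives $D(\theta^+)\le D(q)+\|d\|/2$ and $D(q^+)\le D(q)+(\|d\|+\|h\|)/2$. By convexity of the square,
$$(1-a)^2D(\theta^+)^2\le\Big((1-a)D(q)+a\cdot\frac{\|d\|}{2a}\Big)^2\le(1-a)D(q)^2+\frac{\|d\|^2}{4a},$$
$$D(q^+)^2\le2D(q)^2+\|d\|^2+\|h\|^2.$$
Hence $aV^+\le a(1+a)S+(\frac14+a^2)\|d\|^2+a^2\|h\|^2\le\frac32aS+W$. ∎

We treat both parts of the theorem together, taking $\zeta=0$ in part (a). The hypothesis $\|\varepsilon-\zeta\|\le\alpha D(q)+rb$ gives
$$-2\langle\varepsilon-\zeta,u^+\rangle\le\alpha S+2rb\|u^+\|.$$
Young's inequality gives
$$-2a\langle\zeta,u^+\rangle\le N+\tfrac3{16}\|d\|^2,\qquad\text{where }N:=-2a\langle\zeta,u\rangle+\tfrac{16}3a^2\|\zeta\|^2.$$
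Thus (6) becomes
$$V^+\le V-ar\big(S-2b\|u^+\|\big)-W+N. \tag{9}$$
Now use $2b\|u^+\|\le S/2+2b^2$, then $W\ge rW/2$, and then (7). With $\lambda=ar/3=1/(6T_0)$, we obtain
$$(1+\lambda)V_{t+1}\le V_t+6\lambda b^2+N_t. \tag{10}$$
We will also use
$$\log(1+\lambda)\ge\frac\lambda{1+\lambda}\ge\frac1{7T_0},\qquad V_0\le2D_0^2,\qquad D(\theta_t)\le2\sqrt{V_t}.$$

**Part (a).** Here $N_t=0$, so (10) gives $V_t\le2e^{-t/(7T_0)}D_0^2+6b^2$. This proves the bound on $D(\theta_T)$.

For the average, insert $S-2b\|u^+\|\ge D(q)^2-b^2$ into (9) and sum over $T/2\le t<T$. Since $D^2$ is convex,
$$D(\bar\theta)^2\le b^2+\frac{4T_0}TV_{T/2}\le\Big(1+\frac{24T_0}T\Big)b^2+\frac{8T_0}Te^{-T/(14T_0)}D_0^2.$$
Taking square roots and using $T\ge8T_0$ gives the claim.

**Part (b).** Let $\Phi_t=V_t+6b^2$. By Lemma 1 and $\|\theta_t\|\le D(\theta_t)$,
$$D(q_t)\le D(\theta_t)+\tfrac12\|u_t-\theta_t\|\le3(1-a)D(\theta_t)+\tfrac12\|u_t\|.$$
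Cauchy–Schwarz then gives $D(q_t)+b\le\sqrt{10\Phi_t}$, whatever the gradient errors are.

Define $X_t=-2a\langle\zeta_t,u_t\rangle/\Phi_t$, with $X_t=0$ if $\Phi_t=0$. These are martingale differences, and
$$X_t^2\le40a^2\omega^2,\qquad N_t\le(X_t+54a^2\omega^2)\Phi_t.$$
Put $l=\log(eT/\delta)\ge1$. Hoeffding's lemma gives, for each $0\le j<T$,
$$\mathbb E\exp\Big(l\sum_{t=j}^{T-1}X_t\Big)\le\exp\big(20l^2a^2\omega^2(T-j)\big).$$
By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\sum_{t=j}^{T-1}X_t\le1+20la^2\omega^2(T-j)\qquad\text{for all }j.$$
The choice of $\omega$ ensures $74la^2\omega^2\le1/(14T_0)$. On this event, for $0\le j\le T$,
$$\Pi_j:=\prod_{t=j}^{T-1}\frac{\exp(X_t+54a^2\omega^2)}{1+\lambda}\le e^{1-(T-j)/(14T_0)}.$$

If the error hypothesis holds at every step, then (10) implies
$$(1+\lambda)\Phi_{t+1}\le\exp(X_t+54a^2\omega^2)\,\Phi_t+12\lambda b^2.$$
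Unroll this recursion and use $\sum_{i\ge0}e^{-i/(14T_0)}\le15T_0$. The result is
$$\Phi_T\le\Pi_0\Phi_0+12\lambda b^2\sum_{j=1}^T\Pi_j\le2e^{1-T/(14T_0)}D_0^2+36e\,b^2.$$
The claim follows from $D(\theta_T)\le2\sqrt{\Phi_T}$. ∎

## Appendix B. Proof of Theorem 2

Normalize $\tau_\ell=1$.

### B.1 The Limiting Error

Let $\varrho=\min\{b,D_0\}$ if $\alpha<1$, and $\varrho=D_0$ otherwise. Consider the two risks $\frac12\|\theta\mp\varrho e_1\|^2$. At any $\theta$, the answers that (1) allows for them form two balls. The centers are $2\varrho$ apart, and the radii sum to at least $2\alpha\varrho+2\beta\ge2\varrho$. So one map $g$ is valid for both risks.

Every output is at distance at least $\varrho$ from one of the two minimizers. For one of the risks, this therefore happens with probability at least $1/2$.

### B.2 A Hard Quadratic

We construct a quadratic whose gradient, up to an admissible error, reveals one new coordinate at a time. Index the coordinates of $\mathbb R^{T+2}$ by $0,\dots,T+1$. Let $P_s$ project onto the coordinates with index at most $s$.

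**Lemma 3.** *For every $\rho\in(0,1)$ there are a number $\gamma\in(0,1)$ with $1-\gamma\le\sqrt{10}(1-\rho)/\sqrt\kappa$, a symmetric matrix $H$ with $I\preceq H\preceq\kappa I$, and a nonzero $x^*\in\mathbb R^{T+2}$, such that:*

*(i) $\|(I-P_{s+1})H(x-x^*)\|\le\rho\|x-x^*\|$ whenever $s\ge0$ and $x=P_sx$;*

*(ii) $|x^*_{T+1}|\ge\frac12\gamma^T\langle x^*,Hx^*\rangle^{1/2}$.*

*Proof.* We first work in $\ell^2(\mathbb Z)$, with $x^*_j=\gamma^{|j|}$ and $Z=\sum_{j\ge0}\gamma^{2j}$. We construct an operator $I\preceq H\preceq\kappa I$ such that $\langle x^*,Hx^*\rangle\le4Z$ and
$$\|(Hv)_{\ge s+1}\|\le\rho\|v\|\quad\text{whenever }s\ge0\text{ and }v_j=\gamma^j\text{ for all }j\ge s. \tag{11}$$
If $\kappa\le10$, then $H=I$ and $\gamma=\rho$ have all the required properties.

Suppose $\kappa>10$. Let $\nu=\sqrt{\kappa-1}/2$ and $\mu=(\nu-1)/(\nu+1)\in(0,1)$. Let $S$ be the shift $(Sv)_j=v_{j-1}$, and define
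$$B=(S-\mu I)(I-\mu S)^{-1},\qquad H=I+\nu^2(I-S)^*(I-S)-\rho(I-B)^*(I-B).$$
The operator $B$ is unitary, because it is invertible and $(S-\mu I)^*(S-\mu I)=(I-\mu S)^*(I-\mu S)$. Moreover
$$I-B=(1+\mu)(I-\mu S)^{-1}(I-S).$$
Since $(1+\mu)/(1-\mu)=\nu$, this gives $\|(I-B)v\|\le\nu\|(I-S)v\|$. Hence $I\preceq H\preceq(1+4\nu^2)I=\kappa I$.

Expanding the definition of $H$,
$$H-\rho B=(1-\rho)I+\nu^2(2I-S-S^*)-\rho(I-B^*).$$
As $B^*$ is a power series in $S^*$, coordinate $j$ of $(H-\rho B)v$ involves only the $v_i$ with $i\ge j-1$. For $v$ as in (11) and $j\ge s+1$, this coordinate equals
$$\gamma^j\Big[1-\rho-\nu^2\frac{(1-\gamma)^2}\gamma-\rho\,\frac{(1+\mu)(1-\gamma)}{1-\mu\gamma}\Big].$$
The bracket tends to $-\infty$ as $\gamma\downarrow0$ and equals $1-\rho$ at $\gamma=1$. Choose $\gamma\in(0,1)$ at which it vanishes. Then $(Hv)_{\ge s+1}=\rho(Bv)_{\ge s+1}$, which proves (11).

To bound $\gamma$, put $\chi=\nu(1-\gamma)/(1+\gamma)$. The last fraction in the bracket equals $2\chi/(1+\chi)$. Since $(1+\gamma)^2\ge4\gamma$,
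$$1-\rho\ge4\chi^2+\frac{2\rho\chi}{1+\chi}.$$
Thus $\chi\le1/2$, and so $1-\rho\ge4\chi^2+\frac43\rho\chi$. If $\chi>\frac34(1-\rho)$, the right side would exceed $(1-\rho)^2+\rho(1-\rho)=1-\rho$, which is impossible. Therefore
$$1-\gamma\le\frac{2\chi}\nu\le\frac{3(1-\rho)}{\sqrt{\kappa-1}}\le\frac{\sqrt{10}(1-\rho)}{\sqrt\kappa}.$$
Also $\nu(1-\gamma)\le2\chi\le1$, so $\langle x^*,Hx^*\rangle\le2Z+2\nu^2(1-\gamma)^2Z\le4Z$.

Finally, compress $H$ to the subspace with ordered orthonormal basis
$$\frac{x^*_{<0}}{\|x^*_{<0}\|},\ e_0,\ \dots,\ e_{T-1},\ \frac{x^*_{\ge T}}{\|x^*_{\ge T}\|}.$$
This subspace contains $x^*$, and compression preserves the spectral bounds. For $s\le T-1$, vectors in the range of $P_s$ are supported on the integers below $s$. Vectors in the range of $I-P_{s+1}$ are supported on the integers above $s$. So (11), applied to $v=x^*-x$, gives (i). For $s\ge T$, (i) is trivial. The last coordinate of $x^*$ in this basis is $\gamma^T\sqrt Z$, which gives (ii). ∎

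### B.3 Randomized Algorithms

Choose $\rho\in(0,\alpha)$ with $\sqrt{10}(1-\rho)\le4(1-\alpha)$, and apply Lemma 3. Then $\gamma\ge1-4/T_0$. Scale $x^*$ so that $\langle x^*,Hx^*\rangle=D_0^2$.

Let $U$ be a uniformly random $p\times(T+2)$ matrix with orthonormal columns $U_0,\dots,U_{T+1}$. Take the quadratic risk with Hessian $I+U(H-I)U^\top$ and minimizer $\theta^*=Ux^*$. It satisfies (3) and $D(0)=D_0$. With $x=U^\top\theta$, its gradient is
$$\nabla\mathcal R(\theta)=\theta+U\psi(x),\qquad\psi(x)=H(x-x^*)-x.$$

**The oracle.** Put $\eta=(\alpha-\rho)/(4\kappa\sqrt{T+1})$. Let $s=s(\theta)$ be the largest $j\in\{1,\dots,T+1\}$ such that
$$|\langle U_j,\theta\rangle|>\eta\operatorname{dist}\big(\theta,\operatorname{span}(U_0,\dots,U_{j-1})\big), \tag{12}$$
and let $s=0$ if there is none. Define
$$g(\theta)=\theta+UP_{s+1}\psi(P_sx).$$

To verify (1), write $\Delta=\|x-P_sx\|$. The distance from $\theta$ to the range of $U$ is at most $\|\theta-\theta^*\|$. Since (12) fails for every $j>s$, we have $\Delta\le\eta\sqrt{T+1}\,(\Delta+\|\theta-\theta^*\|)$. Hence
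$$\Delta\le\frac{\alpha-\rho}{2\kappa}\|\theta-\theta^*\|. \tag{13}$$
The map $\psi$ is $(\kappa-1)$-Lipschitz. Together with Lemma 3(i) and (13), this gives
$$\|g(\theta)-\nabla\mathcal R(\theta)\|\le(\kappa-1)\Delta+\rho\|P_sx-x^*\|\le\kappa\Delta+\rho\|\theta-\theta^*\|\le\alpha\|\theta-\theta^*\|.$$

**The algorithm's progress.** Number the rounds $0,\dots,T-1$, and regard the output as a query in round $T$. Consider a modified run in which the oracle in round $t$ tests (12) only for $j\le t$. Its answers in that round use only $U_0,\dots,U_{t+1}$. By induction, the queries of round $t$ depend only on the algorithm's random seed and on $U_0,\dots,U_t$.

Fix such a query and an index $j>t$. Given the seed and $U_0,\dots,U_{j-1}$, the column $U_j$ is uniform on the unit sphere of their orthogonal complement. By Markov's inequality, (12) holds with probability at most $1/(\eta^2(p-j))$. There are at most $(TM+1)(T+1)$ pairs of a query and an index. So for large $p$, with probability at least $1/2$, none of these events occurs.

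In that case the modified run coincides with the true run, and $s(\widehat\theta)\le T$. By (13), $|\langle U_{T+1},\widehat\theta\rangle|\le\frac12\|\widehat\theta-\theta^*\|$. It follows that $|x^*_{T+1}|\le\frac32\|\widehat\theta-\theta^*\|$, and Lemma 3(ii) yields
$$\|\widehat\theta-\theta^*\|\ge\tfrac13\gamma^TD_0.$$
By averaging, some fixed $U$ achieves this with probability at least $1/2$ over the seed. To finish, use this instance or that of Section B.1, whichever gives the larger bound. ∎

## Appendix C. Proof of Theorem 3

### C.1 Preliminaries

We use three published results.

**Fact 1** (from [13, Theorem 1.4]). Let $v_1,\dots,v_n\in\mathbb R^p$ be i.i.d. with mean $\mu$ and covariance at most $s^2I$. Let $\epsilon\le c$ and $n\ge C(p\log(ep)+\log(1/\delta'))/\epsilon$. With probability at least $1-\delta'$, there is a set $G$ of at least $(1-C\epsilon)n$ indices such that
$$\Big\|\frac1{|G|}\sum_{i\in G}v_i-\mu\Big\|\le Cs\sqrt\epsilon,\qquad\frac1{|G|}\sum_{i\in G}(v_i-\mu)(v_i-\mu)^\top\preceq Cs^2I.$$

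**Fact 2** ([2, Proposition 5], started from uniform weights). There is a randomized algorithm that takes $v_1,\dots,v_m\in\mathbb R^p$ and a number $Y$, with the following guarantee. Let $\epsilon'\le c$, and suppose that $\frac1{|J|}\sum_{i\in J}v_iv_i^\top\preceq YI$ for some $J$ with $|J|\ge(1-\epsilon')m$. With probability at least $1-\delta'$, in time $mp\operatorname{polylog}(mp/\delta')$, the algorithm returns weights such that
$$w\in[0,1/m]^m,\qquad\sum_iw_i\ge1-2\epsilon', \tag{14}$$
and $\sum_iw_iv_iv_i^\top\preceq CYI$.

**Fact 3** (matrix Bernstein inequality [15]). Let $Z_j$ be independent centered $p_1\times p_2$ matrices with $\|Z_j\|\le A$. Suppose that $\sum_j\mathbb EZ_jZ_j^\top$ and $\sum_j\mathbb EZ_j^\top Z_j$ have norm at most $V$. Put $l=\log((p_1+p_2)/\delta')$. With probability at least $1-\delta'$, $\|\sum_jZ_j\|\le\sqrt{2Vl}+2Al/3$.

### C.2 Analysis of the Gradient Estimator

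The set $\mathcal N=\pi(\Theta)$ is deterministic and has at most $(2+\kappa\sqrt pR/\xi)^p$ points.

**Lemma 4.** *There is a universal constant $C_1\ge1$ such that, under the hypotheses of Theorem 3, the following holds with probability at least $1-\delta/3$. For every $\theta\in\mathcal N$ there is a set $G_\theta$ of at least $(1-C_1\epsilon)n$ uncorrupted indices such that, with $s=s(\theta)$ as in (4), the vectors $v_i=\nabla\mathcal L(\theta;z_i)\mathbf 1\{i\in G_\theta\}$ satisfy*
$$\|v_i\|\le s\sqrt p\,\epsilon^{-1/k},\qquad\frac1n\sum_iv_iv_i^\top\preceq Cs^2I,\qquad\Big\|\frac1n\sum_iv_i-\nabla\mathcal R(\theta)\Big\|\le Cs\sqrt\epsilon.$$

*Proof.* Fix $\theta$, and apply Fact 1 to the clean gradients with $\delta'=\delta/(6|\mathcal N|)$. By (4), $\|\nabla\mathcal R(\theta)\|\le s$. So the resulting set satisfies the last two inequalities, with uncentered moments and normalization by $n$.

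Minkowski's inequality, applied to the squared coordinates, gives $\mathbb E\|\nabla\mathcal L\|^k\le(ps^2)^{k/2}$. Each clean gradient therefore violates the norm bound with probability at most $\epsilon$. By Chernoff's bound, at most $2\epsilon n$ of them do so, except with probability $e^{-\epsilon n/3}\le\delta'$.

Remove these indices and the corrupted ones. The second-moment matrix can only decrease. By Cauchy–Schwarz, the normalized sum moves by at most $\sqrt{3\epsilon\cdot Cs^2}$. A union bound over $\mathcal N$ completes the proof. ∎

The scale $s(\theta)$ is unknown, so we make the filter adapt to it.

**Lemma 5.** *There is a randomized algorithm that takes $v_1,\dots,v_m\in\mathbb R^p$, $\epsilon'\in(0,c]$ and $\delta'$, runs in time $mp\operatorname{polylog}(mp/(\epsilon'\delta'))$, and returns a vector $g$ with the following property. If $|J|\ge(1-\epsilon')m$ and $\frac1m\sum_{i\in J}v_iv_i^\top\preceq\varsigma^2I$, then with probability at least $1-\delta'$,*
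$$\Big\|g-\frac1m\sum_{i\in J}v_i\Big\|\le C\varsigma\sqrt{\epsilon'}.$$

*Proof.* Let $Q$ be the $\lceil2\epsilon'm\rceil$-th largest of the numbers $\|v_i\|^2$. At least $\epsilon'm$ indices in $J$ have $\|v_i\|^2\ge Q$. Taking traces gives $\epsilon'Q/p\le\varsigma^2$.

Form a list of candidate weights. The first candidate is $w_i=\mathbf 1\{\|v_i\|^2\le Q\}/m$. It satisfies (14) and $\sum_iw_iv_iv_i^\top\preceq QI$. For the others, run the algorithm of Fact 2 with $Y=2^{-j}Q$ for each $0\le j\le\lceil\log_2(p/\epsilon')\rceil$. Stop each run at its time bound, and keep the outputs that satisfy (14).

Either $Q\le2\varsigma^2$, or some value $Y$ lies in $[2\varsigma^2,4\varsigma^2]$ and meets the hypothesis of Fact 2. So, with probability at least $1-\delta'/2$, some candidate has $\|\sum_iw_iv_iv_i^\top\|\le C\varsigma^2$.

Estimate this norm for every candidate to within a factor of $2$ by the power method, with total failure probability $\delta'/2$. Select the candidate with the smallest estimate and return $g=\sum_iw_iv_i$. Then
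$$g-\frac1m\sum_{i\in J}v_i=\sum_{i\notin J}w_iv_i-\sum_{i\in J}\Big(\frac1m-w_i\Big)v_i.$$
The two sums have nonnegative weights of total mass at most $\epsilon'$ and $2\epsilon'$. Their weighted second-moment matrices are at most $C\varsigma^2I$ and $\varsigma^2I$. Cauchy–Schwarz bounds each sum by $C\varsigma\sqrt{\epsilon'}$. ∎

### C.3 Completing the Proof

Condition on a data set for which the conclusion of Lemma 4 holds, and fix the sets $G_\theta$. Let $\mathcal F_t$ be generated by the algorithm's randomness before step $t$.

At step $t$, condition on $\mathcal F_t$. Put $\theta=\pi(q_t)$ and $s=s(\theta)$, and let $v_i$ be as in Lemma 4. Let $i_1,\dots,i_m$ be the sampled indices, and define
$$\bar v=\frac1n\sum_iv_i,\qquad\bar\zeta=\frac1m\sum_jv_{i_j}-\bar v.$$
Note that $\log(epT/\delta)\le CL$. When $C_0$ is large, each of the following events fails with probability at most $\delta/(12T)$, with constants $C$ that do not depend on $C_0$.

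1. At most $2C_1\epsilon m$ sampled indices lie outside $G_\theta$. This follows from Chernoff's bound and $m\ge C_0L/\epsilon$.

2. $\frac1m\sum_jv_{i_j}v_{i_j}^\top\preceq Cs^2I$. This follows from Fact 3 with $A=s^2p\epsilon^{-2/k}/m\le s^2/(C_0L)$ and $V=Cs^2A$.

3. $\|\bar\zeta\|\le Cs\sqrt{pL/m}$. This follows from Fact 3 with $A=2s\sqrt p\,\epsilon^{-1/k}/m$ and $V=Cps^2/m$, because $m\ge L\epsilon^{-2/k}$.

On the first two events, apply Lemma 5 to the observed gradients, with $J=\{j:i_j\in G_\theta\}$ and $\delta'=\delta/(12T)$. It gives $\|g_t-\bar v-\bar\zeta\|\le Cs\sqrt\epsilon$.

Let $\mathcal E$ be the third event, and define
$$\zeta_t=\bar\zeta\,\mathbf 1_{\mathcal E}-\mathbb E[\bar\zeta\,\mathbf 1_{\mathcal E}\mid\mathcal F_t].$$
This vector is conditionally centered, and $\|\zeta_t\|\le Cs\sqrt{pL/m}$ always. The vector $\bar\zeta$ is centered with covariance at most $(Cs^2/m)I$. By Cauchy–Schwarz, the subtracted expectation has norm at most $Cs/\sqrt m\le Cs\sqrt\epsilon$.

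Rounding changes the population gradient by at most $\tau_u\xi/\kappa=\tau_\ell\xi$. Therefore, with probability at least $1-\delta/3$, every step satisfies
$$\|g_t-\nabla\mathcal R(q_t)-\zeta_t\|\le C_2s\sqrt\epsilon+\tau_\ell\xi, \tag{15}$$
where $C_2\ge1$ is universal. By (4), Lemma 1 and $\epsilon\Lambda\le c\tau_\ell$,
$$s\sqrt\epsilon\le\sigma\sqrt\epsilon+\sqrt c\,\tau_\ell\big(D(q_t)+\xi\big). \tag{16}$$

Choose $c$ so that $C_2\sqrt c\le1/2$. Then (15) implies the error hypothesis of Theorem 1(b) with
$$\alpha=\tau_\ell/2,\qquad\beta=C_2\sigma\sqrt\epsilon+2\tau_\ell\xi,\qquad T_0=2\sqrt\kappa,\qquad b=2\beta/\tau_\ell.$$
Inequality (16) also gives $s\sqrt\epsilon\le\tau_\ell(D(q_t)+b)$. Since $m\ge C_0pL^2/(\epsilon\sqrt\kappa)$,
$$\|\zeta_t\|\le C\sqrt{\frac{\sqrt\kappa}{C_0L}}\;\tau_\ell\big(D(q_t)+b\big).$$
For large $C_0$ this is the fluctuation bound that Theorem 1(b) requires at failure probability $\delta/3$.

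The three failure probabilities sum to $\delta$. Outside these failure events, $D_0\le\sqrt\kappa R$ and the choice of $T$ give
$$D(\theta_T)\le5e^{-T/(56\sqrt\kappa)}\sqrt\kappa R+20b\le C\Big(\frac{\sigma\sqrt\epsilon}{\tau_\ell}+\xi\Big).$$

Each step uses two projections, $m$ gradient evaluations and $\widetilde O(mp)$ other operations. By (5),
$$Tm=\widetilde O\Big(\frac p\epsilon+\frac{p\sqrt\kappa}{\epsilon^{2/k}}+\frac{\sqrt\kappa}\epsilon\Big).$$
This is $\widetilde O(p\sqrt\kappa/\epsilon)$ for every $k\ge2$. If $k\ge4$ and $\epsilon\kappa\le1$, the middle term is at most $p/\epsilon$. ∎
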